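# Selection Bias of Timely Parameter Updating in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning (OAC-FL), the server receives only $k$ of the $d$ gradient entries per round. The FAIR-$k$ policy refreshes the $k_M$ stored entries of largest magnitude and the $k_A$ oldest of the rest, and it applies every stored value until that value is replaced. The number of times a noisy value is applied therefore depends on its own noise. We ask whether such an iteration still follows the gradient, and show that in general it does not. For unbiased noise of variance at most $\sigma^2$ per entry, the worst-case squared gradient norm that remains as the learning rate vanishes is exactly $(k_M/k_A)(1-k/d)^2\,d\sigma^2$. No policy with the same maximum staleness does worse. For i.i.d. noise with a density, this floor vanishes in all configurations if and only if the density is symmetric and unimodal. Under flat fading, every configuration diverges on some convex problem. These results disprove the convergence bound previously stated for FAIR-$k$. We also give a variant with the same communication cost and maximum staleness that converges at rate $\mathcal O(1/\sqrt T)$ under any unbiased noise of bounded variance.

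**Index Terms.** Federated learning, over-the-air computing, age of update, selection bias, error floor.

## I. Introduction

Analog aggregation lets all clients of a federated learning system transmit at once, but it spends one orthogonal waveform on each gradient entry. Models have far more entries than a radio has waveforms, so the server must choose which entries to request. Zhu *et al.* [1] proposed FAIR-$k$ for this purpose. The server stores the last value received for every entry, updates the model with the whole stored vector, and requests the entries that are either large or old. The scheme performs well in their simulations and on their prototype. Their analysis describes the age of update (AoU) by an exogenous Markov chain and concludes that a small learning rate makes the residual error arbitrarily small.

Under the actual rule, however, the ages depend on the noise. A value that the noise has enlarged is replaced at once, whereas a value that the noise has shrunk is applied for many rounds. This leads to our question: *when the learning rate is so small that staleness itself is harmless, does FAIR-$k$ follow the gradient, and if not, how far from stationarity can it stay?*

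### A. Main Contributions

- We prove a convergence bound for every adaptive policy with bounded staleness, allowing the ages to depend on past noise in any way (Theorem 1). FAIR-$k$ attains the resulting error floor, including its constant (Theorem 2). In the configuration simulated in [1], the worst-case floor is $2.43$ times the total noise variance.
- We characterize the i.i.d. noise densities under which FAIR-$k$ always converges (Theorem 3). Gaussian noise qualifies, but any nondegenerate flat fading destroys the guarantee (Theorem 4).
- We remove the floor by changing which value is used to rank an entry (Theorem 5).

### B. Prior Works

*1) Age-Aware Updating and Gradient Reuse:* Magnitude and age are also combined in [2]–[4]. The schemes in [3], [4] use the stored vector only for selection and apply each received value once, so the effect studied here does not arise. Stored entries are reused in [5], [6], under random or cyclic schedules that ignore their values. To our knowledge, [1] contains the only previous analysis of reuse with magnitude-based selection.

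*2) Bias from Noise-Dependent Weights:* The bias of adaptive sampling is known as the hot stove effect [7]. In asynchronous optimization, Dahan *et al.* [8] observe that attenuating stale gradients is biased when delays depend on the data, and they design a momentum method that avoids this. Down-weighting large gradients underlies the counterexample to Adam [9] and the order-wise tight bias bounds for clipping [10]. Our two-point noise is in the same spirit. Symmetric unimodal noise is a known sufficient condition for sign-based descent [11], and our remedy borrows the idea of decorrelation by a time shift from [12]. In our problem the weights arise from a competition among $d$ entries for $k$ waveforms, and we obtain an exact floor and a condition that is also necessary. To analyze the competition, we count entries beyond a threshold, as is done for the mean-field Bak–Sneppen model [13].

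### C. Notation

We write $[d]=\{1,\dots,d\}$ and $a^+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\boldsymbol 1$, and $\mathbb I\{\cdot\}$ is an indicator.

## II. System Model

A server and $N$ clients minimize $f=\frac1N\sum_n f_n$ over $\mathbb R^d$. We use the model of [1] with one local step per round. In round $t$, the server broadcasts a model $\boldsymbol w_t$ and a set $S_t\subseteq[d]$. It receives

$$
x_{t,i}=\frac1N\Big(\sum_{n=1}^N h_{n,t}\,\widehat\nabla_i f_n(\boldsymbol w_t)+\xi_{t,i}\Big),\qquad i\in S_t. \tag{1}
$$

Here $\widehat\nabla f_n$ is an unbiased stochastic gradient, the fading gains $h_{n,t}$ are i.i.d. with mean normalized to one, and the $\xi_{t,i}$ are i.i.d. with mean zero and variance $\sigma_z^2$. These sources of randomness are independent.

More generally, we consider any observations of the form

$$
x_{t,i}=m_{t,i}+z_{t,i},\qquad m_{t,i}=\nabla_i f(\boldsymbol w_t),
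$$

that satisfy the following assumptions. Let $\mathcal F_t$ be the history before the transmission of round $t$, including $\boldsymbol w_t$ and $S_t$.

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz, and $\Delta=f(\boldsymbol w_0)-\inf f<\infty$.*

**Assumption 2.** *For $i\in S_t$, we have $\mathbb E[z_{t,i}\mid\mathcal F_t]=0$ and $\mathbb E[z_{t,i}^2\mid\mathcal F_t]\le\sigma^2$, where $\sigma>0$.*

Noise entries of the same round may be dependent, as they are in (1). We speak of *i.i.d. noise* when, given $\mathcal F_t$, they are independent with one fixed law.

## III. Over-the-Air Model Training

### A. General Procedure

As in [1], $S_0=[d]$ and $|S_t|=k$ for $t\ge1$. The server updates its buffer and the model by

$$
g_{t,i}=\begin{cases}x_{t,i},& i\in S_t,\\ g_{t-1,i},& i\notin S_t,\end{cases}
\qquad \boldsymbol w_{t+1}=\boldsymbol w_t-\eta\boldsymbol g_t .
$$

A *policy* chooses $S_{t+1}$ from the values received so far, possibly at random. The AoU of an entry is the number of rounds since its last refresh.

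We call $(t,i)$ a *sample* if $i\in S_t$. Its *holding time*

$$
\tau_{t,i}=\min\{s\ge1: i\in S_{t+s}\}
$$

is the number of times that $x_{t,i}$ is applied to the model. A policy has *deadline* $D$ if all holding times are at most $D$.

### B. Age-Aware Parameter Updating Policies

Let $k=k_M+k_A$ with $k_M,k_A\ge1$. Put

$$
\rho=\frac kd,\qquad \lambda=\frac{k_M}{k},\qquad D=\frac{d-k_M}{k_A}.
$$

Following [1], we take $\rho\le\frac12$ and treat $D$ as an integer. We call such a triple $(d,k_M,k_A)$ a *configuration*. Note that

$$
k_A(D-1)=d-k,\qquad D\rho-1=\frac{k_M}{k_A}(1-\rho). \tag{2}
$$

In both policies below, ties are broken by index.

**FAIR-$k$ [1].** The set $S_{t+1}$ consists of the $k_M$ entries with the largest $|g_{t,i}|$ and the $k_A$ oldest of the other entries.

**Lagged FAIR-$k$.** Let $S_1=[k]$. For $t\ge1$, the set $S_{t+1}$ consists of the $k_M$ entries of $S_t$ with the largest $|g_{t-1,i}|$ and the $k_A$ oldest entries outside $S_t$.

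The second policy still revisits large entries. However, it judges an entry by the value that has just been overwritten.

**Remark 1.** *The formula printed in [1] ranks entries by their AoU before the latest refresh. We use the current AoU, in agreement with the Markov analysis and the round-robin special case in [1]. The counterexample in Theorem 2(ii) covers both readings.*

## IV. Convergence Analysis

We first describe how FAIR-$k$ weights its samples and then derive the consequences for training. All proofs are in the Appendix.

### A. Preliminaries

We measure performance by

$$
G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\boldsymbol w_t)\|^2 .
$$

The *error floor* of a policy is the supremum of $\limsup_{\eta\to0}\limsup_{T\to\infty}G_T$ over all losses, initial points and noise processes satisfying Assumptions 1 and 2.

**Lemma 1.** *FAIR-$k$ has deadline $D$.*

*Proof:* See Appendix A.

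Our lower bounds use *linear runs*, in which the gradient is a constant $\boldsymbol m\ne\boldsymbol0$ and the noise does not depend on the model. The buffers of a linear run do not depend on $\eta$.

**Lemma 2.** *Suppose that $\Sigma_T=\sum_{t<T}\langle\boldsymbol m,\boldsymbol g_t\rangle$ is almost surely bounded above in a linear run. Then there are an initial point and a convex $L$-smooth loss, with a minimizer and bounded gradient, such that*

$$
\mathbb P\big(\nabla f(\boldsymbol w_t)=\boldsymbol m\text{ for all }t\big)\to1\qquad(\eta\to0).
$$

*If moreover $\Sigma_T\to-\infty$ almost surely, then $f(\boldsymbol w_t)\to\infty$ with probability tending to one.*

*Proof:* See Appendix B.

In the second case we say that the policy *escapes*.

### B. Dynamics of the AoU

When all entries are statistically alike, FAIR-$k$ behaves like a threshold rule.

**Lemma 3.** *Suppose that, for $t\ge1$, the vector of $k$ received values is independent of the past and has a fixed law. Suppose also that each of its entries is distributed as $x$, with $\mathbb Ex^2<\infty$. Fix $\theta\ge0$ such that $p=\mathbb P(|x|>\theta)<\lambda$. Let $v$ be the variance of the number of values in one round whose magnitude exceeds $\theta$, and put*

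$$
\delta=\lambda-p+\frac{v}{k^2(D-1)(\lambda-p)},\qquad
\tau^*_{t,i}=1+(D-1)\,\mathbb I\{|x_{t,i}|\le\theta\}.
$$

*Under FAIR-$k$, almost surely,*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_{i\in S_t}|\tau_{t,i}-\tau_{t,i}^*|\le k(D-1)\delta, \tag{3}
$$

$$
\limsup_{T\to\infty}\Big|\frac1{kT}\sum_{t<T}\langle\boldsymbol1,\boldsymbol g_t\rangle-\mathbb Ex-(D-1)\,\mathbb E\big[x\,\mathbb I\{|x|\le\theta\}\big]\Big|\le(D-1)\sqrt{\delta\,\mathbb Ex^2}. \tag{4}
$$

*Moreover, the empirical AoU distribution is asymptotically within $\ell_1$ distance $2\delta/(1-\lambda)$ of*

$$
q_0=\rho,\qquad q_1=\dots=q_{D-1}=k_A/d. \tag{5}
$$

*Proof:* See Appendix C.

We always have $v\le k^2/4$, and $v\le k/4$ for independent entries. Fix $\lambda$ and a law of $x$ with a density. We can then make $\delta\to0$ as $D\to\infty$ or, for independent entries, as $k\to\infty$. In either limit, (2) and (4) show that the average value applied per entry is

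$$
\rho\,\mathbb Ex+(1-\rho)\,\mathbb E\big[x\,\big|\,|x|\le\theta\big]+o(1),\qquad\text{where }\ \mathbb P(|x|\le\theta)=k_A/k. \tag{6}
$$

Thus a rule that requests the largest entries trains the model mostly with the smallest samples.

### C. Convergence Rate and Exact Error Floor

To account for round $0$, let $\rho_T=\rho+(1-\rho)/T$. Define

$$
\mathcal E=\frac{\Delta}{\eta T}+\eta LD^2\rho_T\,d\sigma^2,\qquad
B_T=(1-\rho_T)(D\rho_T-1)\,d\sigma^2 .
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For any integer $D$, any policy with deadline $D$, and any $\eta\le1/(4LD)$,*

$$
G_T\le\Big(\sqrt{B_T}+\sqrt{5\mathcal E}\Big)^2 .
$$

*In particular, the error floor is at most $(1-\rho)(D\rho-1)\,d\sigma^2$.*

*Proof:* See Appendix D.

The theorem needs no bound on the gradient. Its floor is zero for round robin, where $D=d/k$, and grows with the slack in the deadline. FAIR-$k$ uses all of this slack.

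**Theorem 2.** *The error floor of FAIR-$k$ equals*

$$
B^*=\frac{k_M}{k_A}\Big(1-\frac kd\Big)^2 d\sigma^2 .
$$

*More generally, consider any policy for which $S_{t+1}$ contains the $k_M$ entries of $\boldsymbol g_t$ of largest magnitude.*

*(i) If it almost surely refreshes every entry after round $0$, its floor is at least $B^*$.*

*(ii) If $p:=\lambda-\frac1{2\sqrt k}>\lambda\rho$, it escapes under some i.i.d. noise of variance $\sigma^2$, with*

$$
\|\boldsymbol m\|^2=\frac{(p-\lambda\rho)^2}{p(1-p)}\,d\sigma^2 .
$$

*For fixed $\lambda$ and $\rho$, this is $(1-\mathcal O(k^{-1/2}))B^*$.*

*Proof:* See Appendix E.

FAIR-$k$ therefore has the largest floor among all policies with its deadline. Once the magnitude step is fixed, however, no use of the other $k_A$ waveforms that serves every entry has a smaller floor.

**Remark 2.** *For a fixed problem and one local step, [1, Theorem 1] asserts that $\min_{t<T}\mathbb E\|\nabla f(\boldsymbol w_t)\|^2=\mathcal O(1/(\eta T)+\eta)$. The example in (ii) meets the assumptions of that theorem, with identical clients, exact gradients, $h_{n,t}=1$ and $\xi_{t,i}=Nz_{t,i}$. Yet $\inf_t\mathbb E\|\nabla f(\boldsymbol w_t)\|^2$ stays bounded away from zero as $\eta\to0$. The proof in [1] averages over the staleness as though it were independent of the stored noise, which fails for the actual selection rule.*

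### D. Effects of the Noise Distribution and Fading

Call a density $\nu$ *symmetric unimodal* if it is almost everywhere equal to a nonincreasing function of $|z|$. Let $\omega(s)$ be the supremum of the total variation distance between $\nu^{\otimes k}$ and its translate by a vector of norm at most $s$. Translation is continuous in $L^1$, so $\omega(s)\to0$ as $s\to0$.

**Theorem 3.** *Consider i.i.d. noise with density $\nu$, mean zero and variance $\sigma^2$.*

*(i) Let $\nu$ be symmetric unimodal. For every configuration, every loss satisfying Assumption 1, and $\eta\le1/(4LD)$, FAIR-$k$ satisfies*

$$
G_T\le9D\mathcal E+2D\rho_Td\,\gamma^2,\qquad \gamma=D^2\,\mathbb E\big[|z|\,\omega(2\eta LD|z|)\big],
$$

*and $\gamma\to0$ as $\eta\to0$. For Gaussian noise, $G_T\le(9D+2\eta LD^5)\mathcal E$.*

*(ii) If $\nu$ is not symmetric unimodal, then FAIR-$k$ escapes in some configuration.*

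*Proof:* See Appendix F.

Part (i) relies on independence across entries. Flat fading violates it, since one gain multiplies all entries of a client.

**Theorem 4.** *In (1), let $N\ge2$, let the fading gain be nonnegative and nonconstant with finite variance, and let $\xi_{t,i}$ be Gaussian with any variance. For every configuration, there are smooth convex local losses with bounded gradients on which FAIR-$k$ escapes, even with exact local gradients.*

*Proof:* See Appendix G.

This covers the Rayleigh channel simulated in [1]. The theorem is qualitative, since the slope in its proof is exponentially small in $D$. Section V gives a Rayleigh example whose floor is a constant fraction of $d\sigma^2$.

### E. Removing the Error Floor

**Theorem 5.** *Lagged FAIR-$k$ has deadline $D$, and its AoU distribution is exactly (5) in every round $t\ge D$. Under Assumptions 1 and 2, for $\eta\le1/(4LD)$,*

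$$
G_T\le5\Big(\frac\Delta{\eta T}+\eta LD\,d\sigma^2\Big).
$$

*Optimizing $\eta$ gives $G_T\le 20LD\Delta/T+10\sqrt{LD\Delta\,d\sigma^2/T}$.*

*Proof:* See Appendix H.

On the example of Theorem 2(ii), Lemma 3 shows that the AoU distribution of FAIR-$k$ also tends to (5) as $k\to\infty$. The two policies then have asymptotically the same ages, but one escapes and the other converges.

## V. Numerical Examples

The following numbers are evaluations of our formulas, not simulations. We take $\lambda=0.75$, as in [1].

*1) Worst case:* For $\rho=0.1$, we have $D=37$ and $B^*=2.43\,d\sigma^2$. With i.i.d. noise, Theorem 2(ii) gives more than $1.80\,d\sigma^2$ at $k=80$ and more than $2.42\,d\sigma^2$ at $k=10^6$.

*2) Gaussian noise:* Let $x\sim\mathcal N(m,\sigma^2)$ and $\rho=0.1$. At $m=0$ the threshold is $\theta\approx0.319\sigma$. The derivative in $m$ of the main term of (6) is then

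$$
\rho+(1-\rho)\,\mathbb E\big[z^2\,\big|\,|z|\le\theta\big]/\sigma^2\approx0.13 .
$$

When all gradient entries are equal and weak, FAIR-$k$ moves in the right direction at about $13\%$ of the nominal speed.

*3) Rayleigh fading:* Consider a linear run in which client 1 has gradient $N\boldsymbol1$ and every other client has gradient $-cN\boldsymbol1/(N-1)$, with $c=0.81$. Then $\boldsymbol m=0.19\cdot\boldsymbol 1$. As $N\to\infty$, the received value $x$ tends in $L^2$ to $h-c$, whose variance is $4/\pi-1$.

The log-ratio of the unit-mean Rayleigh density at $c+r$ and $c-r$ is

$$
\log\frac{c+r}{c-r}-\pi cr .
$$

It is convex on $[0,c)$, zero at $r=0$ and negative at $r=0.18$. Hence it is negative on $(0,0.18]$. Also $\mathbb P(|h-c|\le0.18)\approx0.269>1/4$, so the conditional mean in (6) is negative for large $N$. By Lemma 2, for large $N$ and $D$, FAIR-$k$ escapes with $\|\boldsymbol m\|^2>0.13\,d\,\mathrm{Var}(x)$.

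## VI. Conclusion

When stored gradients are reused, the refresh policy also decides how much weight each noisy sample receives. We determined the exact worst-case cost of this effect for FAIR-$k$, identified the i.i.d. noise densities for which it disappears, and removed it by fixing each holding time before the sample arrives. Our results concern one local step per round, and the lower bounds are worst-case statements that do not contradict the experiments in [1]. How the lagged policy performs on those tasks remains to be tested.

## VII. Appendix

### A. Proof of Lemma 1

Fix a sample $(t,i)$, and let $O_s$ be the set of entries not selected in rounds $t+1,\dots,t+s$. Then $|O_1|=d-k$.

If $i\in O_{s+1}$, the $k_A$ entries selected by age in round $t+s+1$ are at least as old as $i$, so they belong to $O_s$. Hence $|O_{s+1}|\le|O_s|-k_A$. If $i\in O_D$, then (2) gives $1\le|O_D|\le d-k-(D-1)k_A=0$, a contradiction. ∎

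### B. Proof of Lemma 2

Let $b=\|\boldsymbol m\|^2/L$. Define $\varphi(s)=s^2/(2b)$ for $|s|\le b$ and $\varphi(s)=|s|-b/2$ otherwise. The loss $f(\boldsymbol w)=\varphi(\langle\boldsymbol m,\boldsymbol w\rangle)$ has the stated properties, and its gradient is $\boldsymbol m$ wherever $\langle\boldsymbol m,\boldsymbol w\rangle\ge b$. If the local gradients of the linear run are $\boldsymbol m+\boldsymbol c_n$ with $\sum_n\boldsymbol c_n=\boldsymbol0$, take $f_n=f+\langle\boldsymbol c_n,\cdot\rangle$.

Start at a point with $\langle\boldsymbol m,\boldsymbol w_0\rangle=2b$. On the event $\{\eta\sup_T\Sigma_T\le b\}$, induction shows that the run on $f$ coincides with the linear run and that $\langle\boldsymbol m,\boldsymbol w_T\rangle=2b-\eta\Sigma_T$. The probability of this event tends to one, which proves both claims. ∎

### C. Proof of Lemma 3

Call a value *large* if its magnitude exceeds $\theta$. Let $C_t$ and $Q_t$ count the large entries of $\boldsymbol g_t$ inside and outside $S_t$, respectively. The magnitude step selects $\min\{Q_t+C_t,k_M\}$ large entries, so

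$$
Q_{t+1}\le(Q_t+C_t-k_M)^+ .
$$

We use Kingman's bound [14] in the following form. If $U_t$ are i.i.d. bounded integers with negative mean, the chain $W_{t+1}=(W_t+U_t)^+$ has a stationary mean of at most $\mathrm{Var}(U_1)/(2|\mathbb EU_1|)$. By the ergodic theorem, this is also a bound on its long-run average from any initial state. Comparison with this chain gives, almost surely,

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}Q_t\le\frac{v}{2k(\lambda-p)} . \tag{7}
$$

Inequality (7) uses only the magnitude step.

In the rest of this proof, unmarked sums run over samples with $t<T$. Counting buffer entries in two ways and using Lemma 1,

$$
\sum\tau=dT+\mathcal O(1),\qquad \sum_{\text{large}}(\tau-1)=\sum_{t<T}Q_t+\mathcal O(1).
$$

The law of large numbers and (2) give

$$
\sum(\tau^*-\tau)=Tk(D-1)(\lambda-p)+o(T).
$$

Now $\tau\ge\tau^*=1$ for large samples, and $\tau\le\tau^*=D$ for the others. Therefore

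$$
\sum|\tau-\tau^*|=\sum(\tau^*-\tau)+2\sum_{\text{large}}(\tau-1),
$$

and (7) yields (3).

Next, $\sum_{t<T}\langle\boldsymbol1,\boldsymbol g_t\rangle=\sum\tau x+o(T)$ almost surely, because the difference involves only the samples of the last $D$ rounds. Since $|\tau-\tau^*|\le D-1$,

$$
\Big|\sum(\tau-\tau^*)x\Big|^2\le(D-1)\sum|\tau-\tau^*|\cdot\sum x^2 .
$$

Combining (3) with the law of large numbers for $\sum\tau^*x$ and $\sum x^2$ gives (4).

Finally, the number of pairs $(t,i)$ with $t<T$ and AoU $l$ is $\sum\mathbb I\{\tau>l\}+\mathcal O(1)$. We also have $\sum_l|\mathbb I\{\tau>l\}-\mathbb I\{\tau^*>l\}|=|\tau-\tau^*|$. Replacing $\tau$ by $\tau^*$ therefore changes the empirical distribution asymptotically by at most $k(D-1)\delta/d\le\delta/(1-\lambda)$ in $\ell_1$. The resulting masses are $\rho$ at $0$ and $k(1-p)/d$ at each of $1,\dots,D-1$. Their distance from (5) is $k(D-1)(\lambda-p)/d\le\delta/(1-\lambda)$. ∎

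### D. Proof of Theorem 1

For vector processes, define $\langle\boldsymbol a,\boldsymbol b\rangle_T=\frac1T\sum_{t<T}\mathbb E\langle\boldsymbol a_t,\boldsymbol b_t\rangle$, with norm $\|\cdot\|_T$. All second moments below are finite, by induction on $t$.

Split the buffer as $\boldsymbol g_t=\boldsymbol u_t+\boldsymbol e_t$, where $\boldsymbol u_t$ holds the true partial derivatives of the stored samples and $\boldsymbol e_t$ holds their noise. Put $\varepsilon=\eta LD\le\frac14$. For any $V\ge\|\boldsymbol e\|_T^2$, let $\mathcal E_V=\Delta/(\eta T)+\varepsilon V$.

*Step 1: Descent.* Every AoU is at most $D-1$. Telescoping gives the entrywise bound

$$
|\nabla f(\boldsymbol w_t)-\boldsymbol u_t|\le\sum_{s=1}^{\min\{t,D-1\}}|\nabla f(\boldsymbol w_{t-s+1})-\nabla f(\boldsymbol w_{t-s})| .
$$

By the triangle inequality, $\|\nabla f-\boldsymbol u\|_T\le\eta L(D-1)\|\boldsymbol g\|_T$. Summing the smoothness inequality over the rounds gives

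$$
\langle\nabla f,\boldsymbol g\rangle_T\le\frac{\Delta}{\eta T}+\frac{\eta L}2\|\boldsymbol g\|_T^2 .
$$

Hence $\langle\boldsymbol u,\boldsymbol g\rangle_T\le\Delta/(\eta T)+\varepsilon\|\boldsymbol g\|_T^2$.

Expanding $\|\boldsymbol g-\boldsymbol u\|_T^2\le V$ shows that $\|\boldsymbol g\|_T^2\le2\langle\boldsymbol u,\boldsymbol g\rangle_T+V$. It follows that $(1-2\varepsilon)\langle\boldsymbol u,\boldsymbol g\rangle_T\le\mathcal E_V$, and then that $\varepsilon^2\|\boldsymbol g\|_T^2\le\varepsilon^2(4\mathcal E_V+V)\le\mathcal E_V/2$. We conclude that

$$
\langle\boldsymbol u,\boldsymbol g\rangle_T\le2\mathcal E_V,\qquad \sqrt{G_T}\le\|\boldsymbol u\|_T+\sqrt{\mathcal E_V/2}. \tag{8}
$$

*Step 2: Averaging over samples.* Here and in the finite-horizon bounds of Appendices F and H, we replace $\tau_{t,i}$ by $\min\{\tau_{t,i},T-t\}$. There are exactly $d+k(T-1)=\rho_TdT$ samples with $t<T$, and their holding times sum to $dT$. Define a probability law for a triple $(m,z,\tau)$ by

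$$
\bar{\mathbb E}F(m,z,\tau)=\frac1{\rho_TdT}\,\mathbb E\sum_{t<T}\sum_{i\in S_t}F(m_{t,i},z_{t,i},\tau_{t,i}).
$$

Then $\bar{\mathbb E}\tau=1/\rho_T$, and

$$
\|\boldsymbol u\|_T^2=\rho_Td\,\bar{\mathbb E}[\tau m^2],\quad
\langle\boldsymbol u,\boldsymbol e\rangle_T=\rho_Td\,\bar{\mathbb E}[\tau mz],\quad
\|\boldsymbol e\|_T^2=\rho_Td\,\bar{\mathbb E}[\tau z^2]. \tag{9}
$$

Since $S_t$ and $m_{t,i}$ are $\mathcal F_t$-measurable, Assumption 2 gives $\bar{\mathbb E}[z\mid m]=0$ and $\bar{\mathbb E}[z^2\mid m]\le\sigma^2$. We may therefore take $V=D\rho_Td\sigma^2$, for which $\mathcal E_V=\mathcal E$.

*Step 3: The selection bias.* Let $\bar\tau=\bar{\mathbb E}[\tau\mid m]$. Since $(\tau-1)(D-\tau)\ge0$, the conditional variance of $\tau$ is at most $(\bar\tau-1)(D-\bar\tau)$. This is the Bhatia–Davis inequality [15]. Consequently,

$$
\big|\bar{\mathbb E}[\tau z\mid m]\big|=\big|\bar{\mathbb E}[(\tau-\bar\tau)z\mid m]\big|\le\sigma\sqrt{\bar\tau\,\chi(\bar\tau)},\qquad \chi(s)=D+1-s-\frac Ds .
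$$

The function $\chi$ is concave. The Cauchy–Schwarz and Jensen inequalities give

$$
\big|\bar{\mathbb E}[\tau mz]\big|\le\sigma\sqrt{\bar{\mathbb E}[\tau m^2]}\,\sqrt{\chi(1/\rho_T)} .
$$

As $\rho_T\chi(1/\rho_T)=(1-\rho_T)(D\rho_T-1)$, this says that $|\langle\boldsymbol u,\boldsymbol e\rangle_T|\le\sqrt{B_T}\,\|\boldsymbol u\|_T$.

By (8), $\|\boldsymbol u\|_T^2-\sqrt{B_T}\|\boldsymbol u\|_T\le2\mathcal E$. Thus $\|\boldsymbol u\|_T\le\sqrt{B_T}+\sqrt{2\mathcal E}$. The second inequality in (8) finishes the proof, because $\sqrt2+1/\sqrt2<\sqrt5$. ∎

### E. Proof of Theorem 2

The upper bound for FAIR-$k$ follows from Lemma 1, Theorem 1 and (2).

For the lower bounds we use linear runs with $\boldsymbol m=m\boldsymbol1$. A received value is *large*, equal to $\alpha(d-k_M)$, with probability $p$. Otherwise it equals $-\alpha k_M$, which has smaller magnitude because $k_M<d/2$. Its mean and variance are

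$$
m=\alpha d(p-\lambda\rho),\qquad \alpha^2d^2p(1-p).
$$

Choose $\alpha>0$ so that the variance is $\sigma^2$. Then

$$
\|\boldsymbol m\|^2=\frac{(p-\lambda\rho)^2}{p(1-p)}\,d\sigma^2 . \tag{10}
$$

If the buffer contains only these two values and $K_t$ of its entries are large, then

$$
\langle\boldsymbol1,\boldsymbol g_t\rangle=\alpha d\,(K_t-k_M). \tag{11}
$$

(i) Take $p=\lambda$, so that (10) equals $B^*$. Let round $0$ be noiseless, and note that $0<m<\alpha(d-k_M)$. In each later round, give the large value to a uniformly random subset of $S_t$ of size $k_M$. This noise satisfies Assumption 2.

By induction, the buffer contains exactly $k_M$ large values for every $t\ge1$, since all of them are selected in the following round. Once every entry has been refreshed, (11) is zero forever. Hence $\Sigma_T$ is almost surely bounded, and Lemma 2 gives a floor of at least $B^*$.

(ii) Take $p=\lambda-1/(2\sqrt k)$, so that $m>0$, and draw all values independently, including those of round $0$. Apply (7) with $\theta=\alpha k_M$ and $v\le k/4$. Since $K_t=C_t+Q_t$,

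$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}K_t\le kp+\frac{\sqrt k}4=k_M-\frac{\sqrt k}4 .
$$

By (11), $\Sigma_T\to-\infty$ almost surely. Lemma 2 and (10) complete the proof. ∎

### F. Proof of Theorem 3

(i) Fix a sample $(t,i)$ and write $m=m_{t,i}$ and $x=x_{t,i}$. Condition on $\mathcal F_t$ and on the other values received in round $t$. Then $x$ has density $\nu(\cdot-m)$. Let $H(r)\in[1,D]$ be the expected holding time when the run continues from $x=r$.

For $r>0$, we couple the continuations from $x=r$ and $x=-r$. FAIR-$k$ sees only magnitudes and ages, so the two runs make the same selections as long as their later received values agree. Until entry $i$ is refreshed, their models in round $t+s$ then differ only in entry $i$, by $2\eta rs$. Their gradients therefore differ by at most $2\varepsilon r$ in norm, where $\varepsilon=\eta LD$.

A maximal coupling makes the values received in that round agree, except with probability at most $\omega(2\varepsilon r)$. Fewer than $D$ rounds must be coupled for the holding times to be equal. Hence

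$$
|H(r)-H(-r)|\le D^2\omega(2\varepsilon r).
$$

Suppose $m\ge0$, the other case being symmetric. By the symmetry of $\nu$, the conditional expectation of $\tau mx$ equals

$$
m\int_0^\infty rH(r)\big[\nu(r-m)-\nu(r+m)\big]\,dr+m\int_0^\infty r\big[H(r)-H(-r)\big]\nu(r+m)\,dr .
$$

The first bracket is nonnegative by unimodality, and $H\ge1$. The first term is therefore at least $m\,\mathbb Ex=m^2$. The second term is at least $-m\gamma$, because $\nu(r+m)\le\nu(r)$. Since $m^2-|m|\gamma\ge(m^2-\gamma^2)/2$, summing over samples and using (8) gives

$$
2\mathcal E\ge\langle\boldsymbol u,\boldsymbol g\rangle_T\ge\tfrac12\rho_Td\,\big(\bar{\mathbb E}m^2-\gamma^2\big).
$$

By (9), $\|\boldsymbol u\|_T^2\le D\rho_Td\,\bar{\mathbb E}m^2\le4D\mathcal E+D\rho_Td\gamma^2$. The stated bound follows from $G_T\le2\|\boldsymbol u\|_T^2+\mathcal E$, and $\gamma\to0$ by dominated convergence.

For Gaussian noise, $\omega(s)\le s/(2\sigma)$. Thus $\gamma\le D^2\varepsilon\sigma$ and $2D\rho_Td\gamma^2\le2\varepsilon D^4\mathcal E$.

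(ii) Define

$$
\psi_\theta(m)=\mathbb E\big[(m+z)\,\mathbb I\{|m+z|\le\theta\}\big],\qquad
\Phi_\theta(m)=\mathbb E\big[(\theta^2-(m+z)^2)^+\big].
$$

Since $z$ has a density, $\psi_\theta$ is continuous and $\Phi_\theta'=-2\psi_\theta$. This is the mean-shift identity [16].

Suppose that $m\psi_\theta(m)\ge0$ for all $m$ and all $\theta>0$. Then every $\Phi_\theta$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. By Lebesgue differentiation, $3\Phi_\theta(m)/(4\theta^3)\to\nu(-m)$ for almost every $m$ as $\theta\to0$. So $\nu$ has the same monotonicity outside a null set. Moreover, continuity forces

$$
0=\psi_\theta(0)=\int_0^\theta r\,[\nu(r)-\nu(-r)]\,dr\qquad\text{for all }\theta>0,
$$

so $\nu$ is symmetric.

Consequently, if $\nu$ is not symmetric unimodal, there are $m$ and $\theta$ for which $\psi:=\psi_\theta(m)$ satisfies $m\psi<0$. Let $x=m+z$ and $p=\mathbb P(|x|>\theta)$. Then $p<1$, because $\psi\ne0$.

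Choose $k_M$ and $k_A$ such that $0<\lambda-p<\psi^2/(8\,\mathbb Ex^2)$. Take $d=k_M+Dk_A$ with $D$ so large that $\rho\le\frac12$, $\delta\le2(\lambda-p)$ and $|m|<(D-1)|\psi|/2$. In the linear run with slope $m\boldsymbol1$, inequality (4) gives

$$
\limsup_{T\to\infty}\frac{\Sigma_T}{kT}\le|m|\Big(|m|-\frac{(D-1)|\psi|}2\Big)<0 .
$$

Lemma 2 now applies. ∎

### G. Proof of Theorem 4

Multiplying all gradients and the channel noise by a positive constant rescales a linear run without changing its selections. It therefore suffices to find one set of local gradients that works for all sufficiently small $\sigma_z$. For convenience, we draw $\xi_{t,i}$ for all $i\in[d]$.

Let $\boldsymbol m=(m,0,\dots,0)$. Give clients 1 and 2 the gradients $\boldsymbol m+N\boldsymbol1$ and $\boldsymbol m-N\boldsymbol1$, and give all other clients the gradient $\boldsymbol m$. Then

$$
x_{t,i}=Z_{t,i}+m\bar h_t\,\mathbb I\{i=1\},\qquad Z_{t,i}=Y_t+\xi_{t,i}/N,
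$$

where $Y_t=h_{1,t}-h_{2,t}$ and $\bar h_t=\frac1N\sum_nh_{n,t}$.

Since the fading is nonconstant, there are $y,c>0$ with $p_1=\mathbb P(|Y_t|>3y,\ \bar h_t\le c)>0$. Also $p_0=\mathbb P(|Y_t|<y)>0$, because $Y_t$ is a difference of i.i.d. variables. Set

$$
\kappa=\frac{(p_0/2)^{2D}}{2D},\qquad m=\min\Big\{1,\ \frac yc,\ \frac{yp_1\kappa}{4D}\Big\},\qquad \zeta=\frac{my}N\le\frac y2 .
$$

Let $\sigma_z$ be so small that the event $A_t=\{\max_i|\xi_{t,i}|/N\le\zeta\}$ has probability at least $\frac12$. Call round $t$

- *quiet* if $A_t$ holds and $|Y_t|<y$;
- *loud* if $A_t$ holds, $|Y_t|>3y$ and $\bar h_t\le c$.

*Step 1: Monotonicity.* Suppose $1\in S_t$. Fix the past, the other magnitudes of round $t$, and all later channel variables. The holding time of $(t,1)$ is then a function $\tau(r)$ of $r=|x_{t,1}|$. If entry 1 is not selected in some round, lowering its magnitude changes neither the magnitude step nor the age step of that round. By induction, $\tau(r)$ is nonincreasing.

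*Step 2: Symmetrization.* Swapping $h_{1,t}$ with $h_{2,t}$ and negating $\boldsymbol\xi_t$ preserves their joint law. This map negates every $Z_{t,i}$ and preserves $\bar h_t$, so it preserves the magnitudes of all entries other than the first.

Put $R=|Z_{t,1}|$ and $\mu=m\bar h_t\ge0$. The average of $x_{t,1}\tau_{t,1}$ over a realization and its image is

$$
\frac{(\mu+R)\,\tau(R+\mu)+(\mu-R)\,\tau(|R-\mu|)}2\le\mu D-\frac R2\big[\tau(|R-\mu|)-\tau(R+\mu)\big]. \tag{12}
$$

The bracket is nonnegative by Step 1.

*Step 3: A strict gap.* Let $J_t$ indicate that $t\ge D$, that $1\in S_t$, and that the previous $D-1$ rounds were quiet. Suppose $J_t=1$ and round $t$ is loud. Then $R\ge5y/2$. Since $h_{1,t}+h_{2,t}\ge|Y_t|$, we also have $3\zeta<\mu\le y$.

The other $k-1$ fresh magnitudes are within $2\zeta$ of $R$, so they lie in $(R-\mu,R+\mu)$. By Lemma 1, all stale values come from quiet rounds and have magnitude at most $3y/2$.

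With magnitude $R+\mu$, entry 1 is the largest, so $\tau(R+\mu)=1$. With magnitude $R-\mu$, it is below $k-1\ge k_M$ other entries, so it is not selected by magnitude. It is not selected by age either, because at least $d-k-k_M\ge k_A$ stale entries remain. Thus $\tau(R-\mu)\ge2$.

For $X_t=\mathbb I\{1\in S_t\}\,x_{t,1}\tau_{t,1}$, inequality (12) now gives

$$
\mathbb E[X_t\mid\mathcal F_t]\le mD-\frac{yp_1}2J_t .
$$

*Step 4: Long-run average.* Divide time into blocks of $2D$ rounds. If a block is entirely quiet, Lemma 1 shows that $J_t=1$ somewhere in its second half. Hence $\liminf_T\frac1T\sum_{t<T}J_t\ge\kappa$ almost surely.

The variable $X_t$ is $\mathcal F_{t+D}$-measurable and has a uniformly bounded second moment. Along each residue class modulo $D$, the variables $X_t-\mathbb E[X_t\mid\mathcal F_t]$ are therefore martingale differences, and their averages tend to zero almost surely. As $\Sigma_T=m\sum_{t<T}X_t+o(T)$ almost surely,

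$$
\limsup_{T\to\infty}\frac{\Sigma_T}{mT}\le mD-\frac{yp_1\kappa}2<0 .
$$

Lemma 2 completes the proof. ∎

### H. Proof of Theorem 5

For $t\ge1$, the $d-k=(D-1)k_A$ entries outside $S_t$ form a queue ordered by age. In each round, its $k_A$ oldest entries leave, and the $k_A$ entries of $S_t$ that are not retained join at the back. A sample with $t\ge1$ therefore has holding time $1$ if it is retained and $D$ otherwise. The holding times of round $0$ are deterministic and at most $D$. This proves the claims about the deadline and the AoU.

Whether a sample $(t,i)$ is retained depends only on $S_t$ and $\boldsymbol g_{t-1}$. Hence $\tau_{t,i}$ is $\mathcal F_t$-measurable. Assumption 2 and (9) give

$$
\langle\boldsymbol u,\boldsymbol e\rangle_T=0,\qquad \|\boldsymbol e\|_T^2\le\rho_Td\sigma^2\,\bar{\mathbb E}\tau=d\sigma^2 .
$$

Applying (8) with $V=d\sigma^2$ yields $\|\boldsymbol u\|_T^2\le2\mathcal E_V$ and $G_T\le5\mathcal E_V$. The last claim follows by taking $\eta=\min\big\{1/(4LD),\sqrt{\Delta/(LDd\sigma^2T)}\big\}$. ∎
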